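# Optimal Active Nearest Neighbor Regression Through Gradient Streamlines

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the best accuracy that nearest neighbor regression can reach when it chooses its own queries. For functions of Hölder smoothness $\beta\in(1,2]$ on the $m$-dimensional cube, the optimal mean absolute error with $N$ queries has order $N^{-\beta/(m-1+\beta)}$. For twice differentiable functions this is $N^{-2/(m+1)}$, and further smoothness does not help. In contrast, passive sampling, rectangular partitioning and Delaunay refinement by lifted volume are limited to $N^{-1/m}$ already on linear functions. The optimal rate is attained by placing the queries on a network of approximate gradient lines, which flattens the Voronoi cells along the level sets. Our method uses only function values, keeps every query in the dataset, and obeys a pointwise error bound. We also give a version that is optimal at all times, extend the rate $N^{-2/(m+1)}$ to functions with kinks and jumps, and establish a sharp trade-off between exploration and exploitation.

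## 1. Introduction

The Nearest Neighbor Regressor (NNR) extends finitely many values of a function by making it constant on Voronoi cells. Kravberg et al. (2022) proposed to choose the datapoints actively. Their Active Nearest Neighbor Regressor (ANNR) queries the circumcenter of the Delaunay simplex with the largest volume after lifting to the graph of the function. Their motivation was that Voronoi cells can take any orientation, unlike the rectangles of the earlier method DEFER (Bodin et al., 2021). They supported this with experiments and a halting guarantee. This leaves the central question open: how much accuracy does the freedom of Voronoi cells buy, and which queries realize it?

We show that it nearly doubles the exponent of convergence. Suppose that datapoints lie at intervals $\delta$ along gradient lines that are a distance $h\gg\delta$ apart. Their cells are then thin plates tangent to the level sets, and a smooth function varies by $O(\delta+h^2)$ on each. About $h^{1-m}/\delta$ plates fill the domain, so $\delta=h^2$ suggests the error $N^{-2/(m+1)}$.

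Two obstacles stand in the way. First, gradient lines converge and diverge, so evenly spaced lines must begin and end. The cell at a loose end is round and has error of order $h$. Second, the gradient is unknown, and every query made to learn it receives a cell of its own. A preliminary grid of mesh $h$, for example, would add $h^{-m}$ loose points. We learn the gradient along the lines themselves, prove that loose ends are rare, and join each loose end back into the network.

Our contributions are: *(i)* a querying procedure, the *Streamline Nearest Neighbor Regressor* (SNNR), with a pointwise error bound valid for every Lipschitz function; *(ii)* the optimal rates of active nearest neighbor regression, together with anytime and non-smooth versions; *(iii)* a polynomial separation from passive sampling, DEFER and the ANNR, and a sharp form of the exploration-exploitation trade-off.

## 2. Related Work

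**Nearest Neighbor Rates.** The classical analysis bounds the error through the distance to the nearest datapoint, which gives $N^{-1/m}$ at best (Biau & Devroye, 2015). For noisy Lipschitz regression, Bettinger et al. (2026) show that optimal rates require cells of regular shape. Our gain comes from very flat cells and from smoothness beyond Lipschitz. It concerns the nearest neighbor rule specifically. If arbitrary reconstructions are allowed, piecewise linear interpolation on a grid has error $N^{-\beta/m}$, and adaptivity does not improve the order (see Novak, 1996).

**Anisotropic Piecewise Constants.** The closest results are those of Kochurov (1995) in the plane and Davydov (2012) in general dimension. They obtain the order $N^{-2/(m+1)}$ on arbitrary convex partitions. Davydov's construction, for the Sobolev space $W^{2,p}$, cuts each cube of a grid into slices orthogonal to the mean gradient. Davydov et al. (2020) extend it to further Sobolev spaces and review the matching saturation results. The plate-shaped cells and the exponent come from this line of work. There the function is known, and each cube is sliced independently of its neighbors, which a Voronoi tessellation does not permit. Nivoliers & Lévy (2013) optimize Voronoi sites numerically for a known function. To our knowledge, the order $N^{-2/(m+1)}$ had not been established for ordinary Voronoi tessellations, even with full knowledge of the function.

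**Streamline Placement.** Our first phase adapts the evenly spaced streamlines of Jobard & Lefer (1997), and can be seeded at farthest points as in Mebarki et al. (2005). Turk & Banks (1996) join nearly abutting streamlines. These methods were designed to visualize planar flows. We add a bound on the number of loose ends in any dimension, a joining procedure with controlled direction, and the connection to regression.

## 3. Method

Let $A=[0,1]^m$ with $m\ge2$. We write $B(x,r)$ for the open ball intersected with $A$, and $A_r$ for the set of points of $A$ at distance at least $r$ from $\partial A$. The positive constants $c,C$ may change from line to line. They depend only on $m$, and on the exponents $\beta,p$ when these are present.

**Definition 3.1.** The *NNR* of $f:A\to\mathbb R$ on a finite dataset $P\subseteq A$ is $\widetilde f(x)=f(p)$, where $p$ is any point of $P$ nearest to $x$. Its mean absolute error is $\mathrm{MAE}=\int_A|f-\widetilde f|$. A *strategy* queries points of $A$ sequentially, observes the exact values of $f$, and returns the NNR on *all* the points it has queried.

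The SNNR has a spacing $h$, a step $\delta$ and a probing distance $\rho$, subject to
$$0<h\le \tfrac1{10},\qquad 0<\delta\le\kappa h,\qquad 0<\rho\le\delta^2/h,\qquad \kappa=9^{-m}/16 .$$

### 3.1. Tracing the Strands

To place an *anchor* at $p$, we query $p$ and, for each coordinate $i$, one *probe* $p\pm\rho e_i$, taking the plus sign whenever it gives a point of $A$. The difference quotients form a vector $g(p)$. When it is nonzero we set $u(p)=g(p)/|g(p)|$.

As long as some point of $A$ is farther than $h$ from all anchors, we place an anchor $p_0$ there, called a *seed*. One may take the farthest point, which is a Delaunay circumcenter of the anchors when it is interior to $A$. From the seed we place anchors upward by $p_{k+1}=p_k+\delta u(p_k)$ for $k\ge0$, and downward by $p_{k-1}=p_k-\delta u(p_k)$ for $k\le0$. Each direction stops at the first anchor $p_k$, possibly $p_0$, at which one of the following occurs:

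- *Turn:* $|g(p_k)-g(p_0)|\ge|g(p_0)|/4$.
- *Exit:* $\operatorname{dist}(p_k,\partial A)\le\delta$.
- *Collision:* $p_k$ is within $\kappa h$ of an anchor belonging to an earlier seed.

**Definition 3.2.** The resulting sequence $S=(p_k)$ is a *strand*, with *weight* $w(S)=|g(p_0)|$. Its first and last anchors are its *bottom* and *top ends*, which coincide if it is a single point. The other anchors are *inner*.

Every edge $p_{k+1}-p_k$ equals $\delta u(p^*)$ for an inner endpoint $p^*$ of that edge. When tracing is over, each $y\in A$ has a nearest anchor $\pi(y)$ within distance $h$.

### 3.2. Joining the Ends

From the data collected so far we compute
$$v(y)=g(\pi(y)),\qquad e(y)=\max\{|g(q)-g(q')| : q,q'\text{ anchors within }2h\text{ of }y\},$$
$$\eta=h^m\sum_S w(S),\qquad \theta(y)=\frac{\eta+e(y)}{|v(y)|},$$
with $\theta(y)=\infty$ if $v(y)=0$. We think of $\theta(y)$ as the angle by which a line may deviate from the gradient at $y$. Each end is extended until the accumulated allowance suffices to steer it onto an anchor.

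Let $y_0$ be an end, with $\sigma=1$ for a top end and $\sigma=-1$ for a bottom end. Without querying, compute
$$y_{k+1}=y_k+\sigma\delta\frac{v(y_k)}{|v(y_k)|},\qquad T_k=\delta\sum_{j<k}\theta(y_j).$$
Stop at the first $n\ge0$ such that $T_n\ge h$, or $\theta(y_n)\ge\frac12$, or $\operatorname{dist}(y_n,\partial A)\le2h$. If $T_n\ge h$, put
$$z_k=y_k+\frac{T_k}{T_n}\big(\pi(y_n)-y_n\big),$$
so that $z_n$ is an anchor. Otherwise put $z_k=y_k$. The points $z_0,\dots,z_n$ lie in $A$ and form the *connector* of the end.

> **Algorithm 1: Streamline Nearest Neighbor Regression (SNNR)**
>
> 1. While some point is farther than $h$ from all anchors, trace a strand from it.
> 2. Compute the connectors of all top and bottom ends, and query their points.
> 3. Return the NNR on all anchors, probes and connector points.

### 3.3. Complexity Analysis

The query budget is controlled independently of the function.

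**Proposition 3.3.** *For every $f$, Algorithm 1 halts after at most $Ch^{1-m}/\delta$ queries.*

This and the following results are proved in the Appendix.

## 4. Theoretical Results

### 4.1. Geometric Interpretation

Let $p$ be a datapoint nearest to $x$, and let $p'$ be any other datapoint. Expanding $|x-p|^2\le|x-p'|^2$ gives $(p'-p)\cdot(x-p)\le|p'-p|^2/2$. Hence, for all $a\in\mathbb R^m$ and $t\ge0$,
$$a\cdot(x-p)\le\frac t2|p'-p|^2+|a-t(p'-p)|\,|x-p| .\tag{1}$$
With $a=\nabla f(x)$, this says that one close neighbor uphill of $p$ prevents $f$ from rising much anywhere on the cell of $p$. A neighbor downhill prevents it from falling. Algorithm 1 supplies both neighbors to every datapoint, except where the gradient is negligible or the boundary is near.

### 4.2. Error Guarantees

For a Lipschitz function $f$, define the local slope, the local deviation from an affine function, and a global measure of roughness:
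$$L(x)=\operatorname{Lip}\big(f;B(x,6h)\big),\qquad \omega(x)=\min_{a\in\mathbb R^m}\operatorname{Lip}\big(f-\langle a,\cdot\rangle;B(x,6h)\big),$$
$$W=\int_A\omega+\int_{A\setminus A_{4h}}L .$$
None of these quantities is given to the algorithm.

**Theorem 4.1.** *For every Lipschitz $f$, the output of Algorithm 1 satisfies*
$$|f(x)-\widetilde f(x)|\le C\big(\delta L(x)+h\,\omega(x)+hW\big)\qquad\text{for all }x\in A_{4h},$$
*and $|f(x)-\widetilde f(x)|\le hL(x)$ for all $x\in A$. In particular, $\mathrm{MAE}\le C(\delta\int_AL+hW)$.*

For $1<\beta\le2$, let $\mathcal F_\beta$ consist of the differentiable functions with $|\nabla f|\le1$ and $|\nabla f(x)-\nabla f(y)|\le|x-y|^{\beta-1}$ on $A$. Our main conclusion is the following.

**Theorem 4.2.** *The smallest worst-case MAE over $\mathcal F_\beta$ of a strategy with at most $N$ queries has order*
$$N^{-\beta/(m-1+\beta)} .$$
*For large $N$ it is attained by Algorithm 1 with $h=CN^{-1/(m-1+\beta)}$ and $\delta=h^\beta$, whose error obeys the same bound uniformly on $A_{4h}$.*

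*Conversely, for each $N$ there is an $f\in\mathcal F_\beta$ for which every dataset of at most $N$ points has $\mathrm{MAE}\ge cN^{-\beta/(m-1+\beta)}$. For $\beta=2$, a single quadratic polynomial serves for all $N$.*

Thus the worst-case order cannot be improved by randomizing, by discarding queries, by knowing $f$ in advance, or by assuming more than two derivatives.

The ANNR can be interrupted after any query. This convenience costs only a constant factor.

**Theorem 4.3.** *For each $\beta\in(1,2]$ there is a strategy that queries indefinitely and satisfies $\mathrm{MAE}\le CN^{-\beta/(m-1+\beta)}$ after its $N$-th query, for all $N\ge1$ and all $f\in\mathcal F_\beta$.*

### 4.3. Non-Smooth Functions

The mean error depends on the roughness of the gradient only through its average. This lets the best rate survive singularities, including the jumps that motivated Kravberg et al. (2022).

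**Proposition 4.4.** *A mean absolute error $O(N^{-2/(m+1)})$, with a constant depending on $f$, is attained with $N$ queries in both of the following cases.*

*(a) By Algorithm 1 with $\delta=h^2$, if $f$ is a difference of two convex Lipschitz functions.*

*(b) By an extension of Algorithm 1, if $f=f_1$ on $D$ and $f=f_0$ elsewhere. Here $D$ is an unknown compact domain in the interior of $A$ with $C^2$ boundary $\Sigma$, and $f_0,f_1\in\mathcal F_2$ differ at every point of $\Sigma$. The strategy is given only a bound on the curvature of $\Sigma$.*

We also find that Voronoi tessellations suffice in the theorem of Davydov (2012).

**Corollary 4.5.** *Let $1\le p\le\infty$ and $f\in W^{2,p}(A)$. For each $N$ there is a function $s$, constant on the Voronoi cells of at most $N$ points of $\mathbb R^m$, with $\|f-s\|_{L^p(A)}\le CN^{-2/(m+1)}\|f\|_{W^{2,p}(A)}$.*

## 5. Comparison with Other Strategies

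### 5.1. Geometric Advantages of the SNNR

The improved rate requires both adaptive queries and freely oriented cells. The lifted volume criterion does not achieve it.

**Proposition 5.1.** *For each $N$ and each of the following methods, there is a linear function with unit gradient on which the expected MAE is at least $cN^{-1/m}$:*

*(a) the NNR on $N$ deterministic or random points chosen independently of $f$;*

*(b) the ANNR run for $N$ queries, with any lifting coefficient $\lambda$, and with initialization and tie-breaking independent of $f$;*

*(c) any approximation that is constant on each cell of a partition into $N$ axis-parallel boxes, such as DEFER.*

To guarantee error $\varepsilon$ on $\mathcal F_2$, these methods need $\Omega(\varepsilon^{-m})$ queries, while the SNNR needs $O(\varepsilon^{-(m+1)/2})$. In dimension six, that of the gravitational wave example of Kravberg et al. (2022), the exponent drops from $6$ to $3.5$.

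### 5.2. Exploration and Exploitation

With a fixed budget, shortening the step $\delta$ widens the unexplored gaps $h$ between strands. Every deterministic strategy faces the same conflict.

**Proposition 5.2.** *Suppose that a deterministic strategy with at most $N$ queries has MAE equal to $E$ on the function $x_1/2$. Then its worst-case MAE on $\mathcal F_\beta$ is at least $c\min\{1,(NE)^{-\beta/(m-1)}\}$.*

The SNNR attains this bound. Take $\delta\asymp h^{1-m}/N$, with $h$ between the orders $N^{-1/(m-1+\beta)}$ and $N^{-1/(m+1)}$. Theorem 4.1 gives error $O(\delta)$ on $\mathcal F_2$ and $O(h^\beta)=O((N\delta)^{-\beta/(m-1)})$ on $\mathcal F_\beta$.

In particular, a deterministic strategy that is rate-optimal on $\mathcal F_2$ has error $\Omega(N^{-\beta/(m+1)})$ on $\mathcal F_\beta$, which is suboptimal for $\beta<2$. For deterministic strategies, a hyperparameter governing exploration is therefore unavoidable.

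## 6. Conclusion and Future Work

We have found the optimal rates of active nearest neighbor regression and shown that they are polynomially better than those of passive and rectangular methods. The results concern exact evaluations in fixed dimension. Our constants grow quickly with $m$, and we make no empirical claims.

Two questions remain. Our optimal uniform bound excludes a boundary layer of width $4h$. It extends to all of $A$ if the function can be queried on a slightly larger cube, and we do not know whether this is necessary. We also do not know whether randomization can circumvent Proposition 5.2.

## Appendix A. Proofs of Theoretical Results

### A.1. Counting the Queries

Call an anchor *typical* if it is inner or a seed. Every anchor is within $\delta$ of a typical anchor of its own strand, and typical anchors satisfy $|g(p)-g(p_0)|\le w(S)/4$. Two packing facts follow.

**(P1)** *A ball of radius $h$ contains at most $Ch/\delta$ anchors of a given strand.* Indeed, each edge advances by at least $\delta/2$ in the direction $u(p_0)$.

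**(P2)** *A ball of radius $h$ contains anchors of at most $C$ strands.* Indeed, typical anchors of different strands are more than $\kappa h$ apart.

We write $\nu=\lfloor h/\delta\rfloor$, so that $1/\nu\le2\delta/h$.

*Proof of Proposition 3.3.* The seeds are $h$-separated, so there are at most $Ch^{-m}$ strands. By (P1) and (P2) there are at most $Ch^{1-m}/\delta$ anchors and probes.

If $\eta=0$, all strands are single points with $g=0$, and all connectors have $n=0$. Assume $\eta>0$, and consider a connector with $n\ge1$ on a strand of weight $w$. Since $\theta(y_0)<\frac12$, comparison with a neighboring typical anchor gives
$$|v(y_0)|\le\tfrac54w+e(y_0)\le\tfrac54w+\tfrac12|v(y_0)|,$$
so $|v(y_0)|\le\frac52w$.

Fix $k<n$, and divide the first $k$ steps into blocks of $\nu$ steps and a remainder. If $y_j,y_l$ belong to one block, endpoints included, then $\pi(y_j)$ and $\pi(y_l)$ are within $2h$ of $y_j$. Thus
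$$|v(y_l)-v(y_j)|\le e(y_j)\le\theta(y_j)|v(y_j)| .$$
Across the block, $|v|$ therefore grows by a factor of at most $\frac{1+\theta(y_j)}{1-\theta(y_j)}\le\exp(3\theta(y_j))$, for any $j$ in the block. In each full block choose $j$ with $\theta(y_j)$ at most the average over its $\nu$ steps. Since $T_k<h$, we obtain
$$|v(y_k)|\le|v(y_0)|\exp(6T_k/h+3/2)\le Cw .$$
Hence $\theta(y_k)\ge c\eta/w$ for all $k<n$, which forces $n\le1+Chw/(\delta\eta)$. Summing over all ends and using $\sum_Sw(S)=\eta h^{-m}$ gives at most $Ch^{1-m}/\delta$ connector points. ∎

### A.2. Loose Ends Are Rare

Let $x\in A$, and let $a$ attain the minimum in $\omega(x)$. For every anchor $p$ with $|p-x|\le5h$ and every $y\in A$ with $|y-x|\le3h$, the definitions give
$$|g(p)|\le\sqrt m\,L(x),\qquad |g(p)-a|\le\sqrt m\,\omega(x),\qquad e(y)\le2\sqrt m\,\omega(x).\tag{2}$$

The next lemma is the main step. For $f\in\mathcal F_2$ it says that the strands have total weight $O(h^{1-m})$, a factor $h$ better than packing the seeds would give.

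**Lemma A.1.** $\eta\le CW$.

*Proof.* Define the roughness of a strand by
$$R(S)=\max_{p\in S}e(p)+\frac\delta h\sum_{p\in S}e(p).$$
By (2), $e(p)\le Ch^{-m}\int_{B(p,h)}\omega$. With (P1) and (P2) this gives $\sum_SR(S)\le Ch^{-m}\int_A\omega$. Over a block of at most $\nu$ edges, $g$ changes by at most the smallest value of $e$ on the block. Summing over blocks,
$$|g(p_k)-g(p_0)|\le2R(S)\qquad\text{for all }p_k\in S.\tag{3}$$

*Bad strands.* Call $S$ *bad* if $R(S)\ge w(S)/100$ or if one of its anchors satisfies the exit rule, and *good* otherwise. A strand with an exit has a typical anchor $q$ within $2\delta$ of $\partial A$. By (2), its weight is at most $Ch^{-m}\int_{B(q,h)}L$. These balls lie in $A\setminus A_{4h}$ and have bounded overlap by (P2). Therefore
$$\sum_{S\text{ bad}}w(S)\le Ch^{-m}W.\tag{4}$$

*Good strands.* By (3), a good strand never turns, so both its ends are collisions. Let $S$ be good, with weight $w$. Let $k\ge1$ be the first positive index for which $p_k$ is within $h/2$ of an anchor of an earlier strand, and call $p_0,\dots,p_k$ the *head* of $S$.

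All anchors of the head are farther than $h/2-\delta\ge h/4$ from the anchors of earlier strands. Heads of different strands are thus $h/4$ apart. Comparing volumes, any given point is within distance $h$ of at most $M=9^m$ heads. This bound does not involve $\kappa$. Put $J=4M$, so that $J\kappa=\frac14$.

*Walking back to the seed.* We descend the head of $S$ together with a companion anchor $q$ on earlier strands. Start with $i=k$ and $|q-p_k|\le h/2$. While $i>0$, do the following.

- If $q$ is not the bottom end of its strand, *step*: replace $q$ by its predecessor and $i$ by $i-1$.
- If $q$ is the bottom end of a good strand, *jump*: replace $q$ by an anchor of a still earlier strand within distance $\kappa h$. Stop after $J$ jumps.
- If $q$ is the bottom end of a bad strand, stop.

We claim by induction that $|q-p_i|<h$ throughout. In a step, the two edges are $\delta u(p^*)$ and $\delta u(q^*)$, where $p^*,q^*$ are within $2h$ of $p_i$ and $|g(p^*)|\ge\frac34w$. Hence
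$$|u(p^*)-u(q^*)|\le\frac{2|g(p^*)-g(q^*)|}{|g(p^*)|}\le\frac{3e(p_i)}w .$$
All the steps together increase $|q-p_i|$ by at most $3hR(S)/w<0.03h$. All the jumps together increase it by at most $h/4$. This proves the claim.

The seed is farther than $h$ from all earlier anchors, so the walk cannot reach $i=0$. It must therefore visit the bottom end of one bad strand, or the bottom ends of $J$ distinct good strands. Let $S'$ be any of these strands, visited at index $i$. It has a typical anchor $q'$ within $2h$ of $p_i$, and by (3),
$$\tfrac54w(S')\ge|g(q')|\ge|g(p_i)|-e(p_i)\ge w-3R(S)\ge0.97w .$$
So $w\le2w(S')$.

*Summation.* Write $S'\sim S$ if the bottom end of $S'$ is within $h$ of the head of $S$. We have shown that every good strand satisfies
$$w(S)\le2\sum_{S'\sim S,\ S'\text{ bad}}w(S')+\frac2J\sum_{S'\sim S,\ S'\text{ good}}w(S').$$
Each $S'$ occurs for at most $M$ strands $S$. Summing over $S$ gives
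$$\sum_{\text{good}}w\le2M\sum_{\text{bad}}w+\frac12\sum_{\text{good}}w .$$
Absorbing the last term and using (4) completes the proof. ∎

### A.3. The Pointwise Bound

*Proof of Theorem 4.1.* Let $p$ be a datapoint nearest to $x$. Then $|x-p|\le h$, which gives the bound $hL(x)$.

Now let $x\in A_{4h}$, and let $a$ attain the minimum in $\omega(x)$. We have $|f(x)-f(p)-a\cdot(x-p)|\le h\omega(x)$. By Lemma A.1, it suffices to prove for both signs $s=\pm1$ that
$$s\,a\cdot(x-p)\le C\big(\delta L(x)+h\omega(x)+h\eta\big).\tag{5}$$
If $p$ is a probe, let $\bar p$ be its anchor. Otherwise let $\bar p=p$.

The edges of a connector have the form
$$z_{k+1}-z_k=\delta\Big(\sigma\frac{v(y_k)}{|v(y_k)|}+\xi_k\Big),\qquad|\xi_k|\le\theta(y_k)<\tfrac12,$$
because a correction is made only when $|\pi(y_n)-y_n|\le h\le T_n$. Also $|z_k-y_k|\le h$.

Orient all edges of strands and connectors uphill. Inner anchors and intermediate connector points have an edge in each direction. An end obtains its missing edge from its connector, unless that connector has $n=0$. A connector with $T_n\ge h$ finishes at an anchor. Consequently, either $\bar p$ has an edge in direction $s$, or it is the last point $y_n$ of a connector with $T_n<h$.

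In the second case, $\operatorname{dist}(y_n,\partial A)\ge3h-\rho>2h$, so the connector stopped because $\theta(y_n)\ge\frac12$. Then $|v(y_n)|\le2(\eta+e(y_n))$. By (2), $|a|\le C(\eta+\omega(x))$, which implies (5).

In the first case, let $p'$ be the other endpoint of the edge. There is a point $y$ within $3h$ of $x$, namely $p^*$ for a strand edge or $y_k$ for a connector edge, such that $b=v(y)$ satisfies
$$\Big|\frac{|b|}\delta(p'-\bar p)-sb\Big|\le\eta+e(y).$$
Moreover $|p'-p|\le\frac32\delta+\rho\le2\delta$. Apply (1) to the vector $sa$ with $t=|b|/\delta$:
$$s\,a\cdot(x-p)\le2\delta|b|+h\Big(|a-b|+\eta+e(y)+\frac{|b|\rho}\delta\Big).$$
Now (5) follows from (2) and $h\rho/\delta\le\delta$. ∎

### A.4. Optimal Rates

*Proof of Theorem 4.2.* For $f\in\mathcal F_\beta$ we have $L\le1$, $\omega\le(6h)^{\beta-1}$ and $W\le Ch^{\beta-1}$. The choice $\delta=h^\beta$ is admissible for small $h$. It gives error $Ch^\beta$ with at most $Ch^{-(m-1+\beta)}$ queries, which is the upper bound.

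For the lower bound, fix $0<s\le1$. We construct $f\in\mathcal F_\beta$ with $\partial_1f\ge\frac14$ such that, on every segment of length $s/2$, the mean distance of $f$ from any constant is at least $\varepsilon=cs^\beta$. For $\beta=2$, the polynomial $x_1/2+|x|^2/(4\sqrt m)$ works for all $s$. In general take
$$f(x)=\frac{x_1}2+c_0s^\beta\varphi(x/s),\qquad\varphi(y)=\sum_{i=1}^m3^{-i}\cos y_i ,$$
with $c_0$ small. On any line, the first nonconstant term of $\varphi$ has larger amplitude than all later terms together, so its frequency cannot cancel. The restriction of $\varphi$ to the line is thus nonconstant, bounded and analytic, hence not affine on any interval. By periodicity and compactness, its mean distance from affine functions on segments of length $\frac12$ is bounded below. This gives the required property.

Let $|P|\le N$ and $G=\{x:\operatorname{dist}(x,P)>s\}$. Consider a ray from $p\in P$ that stays in $A$ and in the cell of $p$ for a length $R>s$. The mean error on its outer half is at least $\varepsilon/2$. In polar coordinates this ray contributes at least $(R/2)^m\varepsilon/2$ to the error, and at most $R^m/m$ to the volume of $G$. Hence $\mathrm{MAE}\ge c\varepsilon\operatorname{Vol}(G)$.

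Since $\partial_1f\ge\frac14$, the points outside $G$ with error at most $\varepsilon$ have volume at most $8N\varepsilon(2s)^{m-1}$. This is at most $\frac14$ for $s=cN^{-1/(m-1+\beta)}$. So either $\operatorname{Vol}(G)\ge\frac12$, or the error exceeds $\varepsilon$ on a set of volume at least $\frac14$. In both cases $\mathrm{MAE}\ge c\varepsilon$. ∎

*Proof of Theorem 4.3.* Put $\alpha=\beta-1$, $h_k=2^{-k}$, $\delta_k=h_k^\beta$ and $\rho_k=h_k^9$, starting from an index for which these parameters are admissible. Stage $k$ first bisects the edges of all earlier strands, querying the midpoints, until all pieces have length at most $\delta_k$. It then runs the tracing phase afresh with parameters $h_k,\delta_k,\rho_k$, ignoring earlier anchors. No connectors are used.

The strands of stage $j$ have total length at most $Ch_j^{1-m}$. Hence at most $Ch_k^{-(m-1+\beta)}$ queries are made through stage $k$. It suffices to show $\mathrm{MAE}\le Ch^\beta$, where $h=h_k$, at any moment during stage $k+1$.

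At such a moment every point is within $h$ of the dataset, so each cell contributes at most $Ch^{m+1}$ to the error. Consecutive points on a strand are at a distance between $\delta_k/8$ and $\delta_k$. We may disregard the two current extremities of an unfinished strand, and their probes. Every other datapoint belongs to a strand of some stage $j\le k+1$. Write $H=h_j$ and distinguish three cases.

*Probes with $\rho_j>h^3$.* Here $H>h^{1/3}$, so there are at most $Ch^{-(m+1)/3}$ such probes in all. They contribute at most $Ch^{2(m+1)/3}\le Ch^2$.

*Ends and their probes.* On the cell of such a point, $|\nabla f|\le C(w(S)+H^\alpha)$. By Lemma A.1 for the completed stage $j$, the sum of $w(S)+H^\alpha$ over its strands is at most $CH^{\alpha-m}$. The contribution of the stage is at most
$$Ch^{m+1}H^{\alpha-m}=Ch^\beta(h/H)^{m-\alpha}.$$
Since $m>\alpha$, these contributions sum to at most $Ch^\beta$.

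*All other datapoints.* Each is within $h^3$ of a strand point that has neighbors on both sides. The direction to each neighbor is $\pm u(p^*)$ for an anchor $p^*$ within $\delta_j$ of that point. For $x$ in the cell, $|g(p^*)-\nabla f(x)|\le C(h+\delta_j)^\alpha$. Apply (1) to $\pm\nabla f(x)$, with $t$ equal to $|g(p^*)|$ divided by the length of the piece. The error at $x$ is at most
$$C\big(\delta_k+h^4/\delta_k+h^\beta+h\delta_j^\alpha\big)\le C\big(h^\beta+hH^{\alpha+\alpha^2}\big).$$
The first term integrates to at most $Ch^\beta$ over all of $A$. The cells of stage $j$ lie within $2h$ of its strands, so they have total volume at most $C(h/H)^{m-1}\le C(h/H)^\alpha$. The second term thus contributes at most $Ch^\beta H^{\alpha^2}$ for stage $j$, and the sum over $j$ is at most $Ch^\beta$. ∎

### A.5. Non-Smooth Functions

*Proof of Proposition 4.4(a).* We need $W=O(h)$. Since $\omega$ and $L$ are subadditive in $f$, we may assume that $f$ is convex and $1$-Lipschitz. Extend it to $\mathbb R^m$ with the same properties.

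Let $r=6h$, and let $Q(x)$ be the mean of $f(x+z)-f(x)$ over $|z|\le4r$. Subtracting from $f$ a supporting affine function at $x$ leaves a nonnegative convex function with mean $Q(x)$ on this ball. By Jensen's inequality, that function is at most $2^mQ(x)$ within distance $2r$ of $x$. By convexity, $\omega(x)\le2^mQ(x)/r$. Finally,
$$\int_A\big(f(x+z)+f(x-z)-2f(x)\big)\,dx\le|z|\operatorname{Vol}\big(A\,\triangle\,(A-z)\big)\le C|z|^2 .$$
So $\int_AQ\le Cr^2$, and $W\le Ch$. ∎

For jumps we add two familiar devices: locating a boundary by bisection (Korostelev, 1999), and placing sites in pairs across it, as in Voronoi meshing (Abdelkader et al., 2020).

*Proof of Proposition 4.4(b).* Take $\delta=h^2$, with $h$ small in terms of $f$. Run Algorithm 1 with each coordinate of $g$ clipped to $[-1,1]$. In the analysis set $L\equiv1$, and set $\omega(x)=1$ when $B(x,6h)$ meets $\Sigma$. Then $W=O(h)$.

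Lemma A.1 uses only the first and third inequalities of (2), which remain true. The proof of Theorem 4.1 then applies at every $x\in A_{4h}$ for which $B(x,6h)$ misses $\Sigma$, and gives error $O(h^2)$ there. It remains to add queries near $\Sigma$.

*Detection.* Two points at distance $O(h)$ lie on opposite sides of $\Sigma$ exactly when their values differ by more than $\sqrt h$. Among the anchors that have an anchor on the opposite side within $6h$, choose a maximal $h$-separated set $X$. Each point of $X$ is within $6h$ of $\Sigma$, so $|X|=O(h^{1-m})$. Each point of $\Sigma$ is within $4h$ of $X$, as one sees from the anchors nearest to its two normal translates by $2h$.

*Localization.* Let $K=K(m)$ be large. For $z\in X$, query the grid $z+h\mathbb Z^m$ inside $B(z,Kh)$. Bisect every grid edge with endpoints on opposite sides until a crossing is located to within $h^2$. Let $H_z$ be a hyperplane minimizing the largest distance to the located points.

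Inside the ball, $\Sigma$ is a graph within $O(h^2)$ of a tangent hyperplane $\Pi$. The located points are therefore within $O(h^2)$ of both $\Pi$ and $H_z$. Choose $i$ such that the unit normal of $\Pi$ has $i$-th coordinate at least $m^{-1/2}$ in absolute value. Each of the $m$ lines parallel to $e_i$ through $z$ and through $z+he_j$, $j\ne i$, contains a located point.

The projections of these $m$ points to $\Pi$ span a simplex of inradius at least $ch$. The signed distance to $H_z$ is affine and is $O(h^2)$ at the vertices of this simplex. Hence, with suitable orientations, the signed distances to $H_z$ and $\Pi$ differ by $O(h^2)$ on the ball. We can thus compute $\tau=O(h^2)$ from the curvature bound such that, within $B(z,Kh)$, the surface $\Sigma$ lies in the slab $\operatorname{dist}(\cdot,H_z)<\tau$.

*Pairing.* For each point $q$ queried so far that is within $5h$ of $X$, choose one $z\in X$ with $|q-z|\le5h$. On the normal to $H_z$ through $q$, query the two points at signed distances $\pm\tau$ from $H_z$. Together with $q$ they form a *triple*. This at most triples the dataset, whose size remains $O(h^{-m-1})$.

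Suppose that $x$ and its nearest datapoint $p$ lie on opposite sides of $\Sigma$. Then $p$ is within $h$ of $\Sigma$, so it belongs to a triple for some $z$, and $x,p\in B(z,Kh)$. If $x$ were outside the slab of $H_z$, the nearest member of that triple would also be outside the slab and on the same side as $x$, a contradiction. So $x$ lies in one of $O(h^{1-m})$ pieces of slab, each of volume $O(h^{m+1})$. These points contribute $O(h^2)$.

At all other points the error is at most $h$, and it is $O(h^2)$ outside an $O(h)$-neighborhood of $\Sigma\cup\partial A$. Hence $\mathrm{MAE}=O(h^2)$. ∎

*Proof of Corollary 4.5.* Extend $f$ boundedly to $F\in W^{2,p}(\mathbb R^m)$ supported in $(-\frac12,\frac32)^m$. Let $F_h$ be its mollification by an even kernel of radius $h$, so that $\|F-F_h\|_p\le Ch^2\|f\|_{W^{2,p}}$.

Run Algorithm 1 on $F_h$ in the cube $[-1,2]^m$ with $\delta=h^2$. The larger cube changes only the constants. Here $L$ vanishes near the boundary. Moreover, $L(x)$ and $\omega(x)/h$ are bounded by constant multiples of the means of $|\nabla F|$ and $|D^2F|$, respectively, over the ball of radius $7h$ about $x$. By Young's inequality,
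$$h\|L\|_p+\|\omega\|_p+W\le Ch\|f\|_{W^{2,p}} .$$
Theorem 4.1 gives error $Ch^2\|f\|_{W^{2,p}}$ in $L^p(A)$ with at most $Ch^{-m-1}$ points. ∎

### A.6. Comparisons

*Proof of Proposition 5.1.* (a) Let $f_u(x)=u\cdot x$, with $u$ uniform on the unit sphere. For fixed $P$, the average over $u$ of the MAE is $c\int_A\operatorname{dist}(x,P)\,dx$. This is at least $cN^{-1/m}$, since $N$ balls of radius $cN^{-1/m}$ cover at most half of $A$. Averaging over $P$ shows that some $u$ has the claimed expected error.

(b) Lifting to the graph of $\lambda f_u$ multiplies every $m$-dimensional volume by $\sqrt{1+\lambda^2}$. The ranking of the simplices, and hence the sequence of queries, does not depend on $u$ or $\lambda$. So (a) applies.

(c) Let $f=(x_1+\dots+x_m)/\sqrt m$. A box of volume $V$ has a side of length at least $V^{1/m}$. Integrating along that side, any constant has error at least $V^{1+1/m}/(4\sqrt m)$ on the box. By convexity, the sum over $N$ boxes of total volume one is at least $N^{-1/m}/(4\sqrt m)$. ∎

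*Proof of Proposition 5.2.* Let $P$ be the dataset obtained on $\ell(x)=x_1/2$. By Markov's inequality, the error is at most $2E$ on at least half of $A$. The part of this set within distance $s$ of $P$ has volume at most $8NE(2s)^{m-1}$. For $s=c\min\{1,(NE)^{-1/(m-1)}\}$, the set $G=\{x:\operatorname{dist}(x,P)>s\}$ therefore has volume at least $\frac14$.

Divide $A$ into cubes of side $1/\lceil\sqrt m/s\rceil$. Those meeting $G$ contain no point of $P$. In each of them place a rescaled copy of a fixed smooth bump, with height $cs^\beta$, and call the sum $\psi$. Then $\ell\pm\psi\in\mathcal F_\beta$ and $\int_A|\psi|\ge cs^\beta$.

The strategy sees the same values on $\ell+\psi$ and $\ell-\psi$ as on $\ell$, so it returns the same regressor for both. On one of them its MAE is at least $\int_A|\psi|$. ∎
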